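# Above the plateau: the exact risk of kernel interpolation under strong power-law anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting risk of minimum-norm kernel interpolation for Gaussian inputs whose covariance eigenvalues decay as $j^{-\alpha}$, with $\alpha>1$ and $n\asymp d^\kappa$ samples. For polynomial kernels, Rizzi, Wortsman Zurich and Loureiro recently described a deterministic proxy for this risk, up to constants and sub-polynomial factors. We obtain the leading term for the estimator itself. The variance tends to $\alpha-1$ times the noise variance, and the bias has an explicit equivalent for every target in the span of the kernel. We then remove the restriction to finite degree for the exponential and Gaussian kernels, where the answer changes. The variance tends to a strictly larger value, given by an explicit infinite product, and it diverges from an explicit threshold onwards. The Gaussian kernel has bounded variance at every bandwidth if and only if $\alpha\le2$. At every bandwidth, the usual spectral formula for its variance is incorrect.

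## 1 Introduction & motivation

Kernel interpolation is one of the simplest learning rules that fit noisy labels exactly, and it is a standard test case for theories of overfitting and scaling laws. Most sharp predictions of its risk use a *deterministic equivalent*, a formula in the eigenvalues of the kernel operator and the coefficients of the target. To apply the formula to a given input distribution, one must compute the spectrum and also show that the formula is valid.

Rizzi, Wortsman Zurich and Loureiro (2026), cited below as [RWL], pursued this programme for polynomial inner-product kernels and power-law Gaussian inputs. For $\alpha>1$ they found that the equivalent of the ridgeless variance reaches a plateau $C\sigma_\varepsilon^2(\alpha-1)$, and they gave a phase diagram for the bias (their Proposition 4 and Theorem 3). Three questions remained. The ridgeless results were not connected to the estimator, because their Appendix B.2 needs a ridge bounded away from zero. Constants and sub-polynomial factors were left unspecified. Kernels of infinite degree were excluded. Our **main contributions** address these questions.

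- **Polynomial kernels.** We prove that the variance of the interpolant tends to $\sigma_\varepsilon^2(\alpha-1)$, and we determine its bias up to a factor $1+o(1)$. This fixes the constants and logarithms in each phase of the diagram for $\alpha>1$, and covers the critical target decay $\omega=1/2$.
- **Infinite degree.** For the exponential and Gaussian kernels we compute the limiting variance at every value of the scale parameter. It always exceeds $\sigma_\varepsilon^2(\alpha-1)$, so the limits of large degree and large sample size do not commute.
- **A new transition.** For these two kernels we give a necessary and sufficient condition for the variance to stay bounded.

We do not revisit $\alpha\le1$ or a ridge of order one, and we do not give rates of convergence.

### Further related work

**Tempered overfitting.** Mallinar et al. (2022) derived the value $\alpha-1$ from the deterministic equivalent for power-law kernel spectra, and introduced the terms *tempered* and *catastrophic*. Zhou et al. (2023) classified general spectra, and Medvedev et al. (2024) studied the Gaussian kernel on spheres, both under a Gaussian universality ansatz. Barzilai and Shamir (2024) and Cheng et al. (2024) give bounds for dependent features.

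**High-dimensional asymptotics.** Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) justify the deterministic equivalent under concentration assumptions on the features. Our proof passes through a self-consistent equation for the input-dependent posterior variance, which goes back to the replica computation of Malzahn and Opper (2001). We derive it by the standard leave-one-out method (Bai and Zhou, 2008). Reweighting to flatten leverage scores is familiar from weighted least squares (Cohen and Migliorati, 2017).

**Data geometry and the kernel spectrum.** Wortsman and Loureiro (2025) compared polynomial kernels with Hermite kernels up to constants, and Karkada et al. (2025) proposed a Hermite approximation for general rotation-invariant kernels. Paquette et al. (2026) found the order $(\log^{D-1}j/j)^\alpha$ for the spectrum of polynomial random features. We reuse the Hermite comparison, and the Irwin–Hall calculation of [RWL]. We also use Mehler's formula as in Zhu et al. (1997), and a saddle-point argument of the kind used to count unordered factorizations (Oppenheim, 1927).

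### Notation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$ and $\|\cdot\|_p$ the norm of $L^p(\gamma)$. The phrase "every $L^p$" means $1\le p<\infty$. We write $H_\beta$ for the normalized Hermite polynomials, and
$$\ell=\log n,\qquad F(y)=\frac y{1+y},\qquad \tau=1-\frac1\alpha .$$
The constants $c,C>0$ do not depend on $n$. An event is *overwhelming* if it fails with probability $O(n^{-C})$ for every $C$. Limits of random quantities are in probability.

## 2 Setting & Background

The inputs are $x=(\sqrt{\sigma_j}\,z_j)_{j\le d}$ with $z\sim\gamma$, where
$$\sigma_j=j^{-\alpha}\Big/\sum_{i\le d}i^{-\alpha},\qquad \alpha>1 .$$
We regard functions of $x$ as functions of $z$. We observe $n$ independent inputs with labels $f_\star(x_i)+\varepsilon_i$. The noises are independent of each other and of the inputs, centered, and of variance $\sigma_\varepsilon^2>0$. Throughout, $d\to\infty$ and $n/d^\kappa\to\psi$ for fixed $\kappa,\psi>0$.

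**Assumption 2.1 (Kernel).** The kernel is one of the following, with fixed parameters.

- **(P)** $k(x,x')=h(\langle x,x'\rangle)$, where $h(t)=\sum_{m=0}^Dh_mt^m$, all $h_m>0$, and $D>\kappa$.
- **(E)** $k(x,x')=\exp(a\langle x,x'\rangle)$, with $a>0$.
- **(G)** $k(x,x')=\exp(-a|x-x'|^2/2)$, with $a>0$.

Let $\mathcal H$ be the RKHS of $k$ and $K$ the kernel matrix, which is invertible with probability tending to one (Lemma D.1). The noise-averaged excess risk of the minimum-norm interpolant is $\mathcal B+\mathcal V$, where
$$\mathcal B=\|f_\star-k(\cdot,X)K^{-1}f_\star(X)\|_2^2,\qquad \mathcal V=\sigma_\varepsilon^2\int|K^{-1}k(X,x)|^2\,d\gamma .$$

For (P) and (G), let $(\lambda_j,e_j)$ be the eigenpairs of the integral operator $T_k$ on $L^2(\gamma)$. The usual deterministic equivalent of $\mathcal V$ is
$$\mathsf V_n=\sigma_\varepsilon^2\frac{\sum_jF(\lambda_j/\nu_\star)^2}{n-\sum_jF(\lambda_j/\nu_\star)^2},\qquad\text{where}\quad\sum_jF(\lambda_j/\nu_\star)=n. \tag{2.1}$$

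## 3 High-dimensional limit of the kernel spectrum

Put $M=\ell$ in case (P) and $M=e^{\sqrt\ell}$ in cases (E) and (G). A quantity is *tame* if it is at most $M^C$ for some $C$, uniformly in $x$. It is *negligible* if it is $O(M^{-C})$ for every $C$. A set is negligible if its measure is.

For polynomial kernels, let $f_D$ be the density of a sum of $D$ independent uniform variables on $[0,1]$, and set
$$\mu_d=\frac{f_D(\kappa)(\log d)^{D-1}}{D!},\qquad Y=\frac{\sin(\pi/\alpha)}{\pi/\alpha}\,\frac n{\mu_d},\qquad \nu=\frac{h_DD!}{\zeta(\alpha)^D}\,Y^{-\alpha}. \tag{3.1}$$

**Proposition 1 (Spectrum of polynomial kernels).** In case (P), fix $t,\eta>0$. Then $\#\{j:\lambda_j>t\nu\}\sim\mu_dYt^{-1/\alpha}$. Moreover, outside a negligible set,
$$\Big|\frac1n\sum_jF\Big(\frac{\lambda_j}{t\nu}\Big)e_j(x)^2-t^{-1/\alpha}\Big|\le\eta .$$

Thus almost all inputs have nearly the same leverage. For (E) and (G) we obtain this property after rescaling the kernel by a function of the input.

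**Definition 1 (Balanced factorization).** Suppose that
$$k(x,x')=\Lambda\sqrt{g(x)g(x')}\,\langle\phi(x),\phi(x')\rangle,$$
where $\Lambda>0$, $g>0$, and $\phi$ takes values in a separable Hilbert space. All three may depend on $n$. Put
$$w=1/g,\qquad T=\int\phi\phi^\top d\gamma,\qquad A_t(x)=\phi(x)^\top(t+nT)^{-1}\phi(x).$$
The factorization is *balanced* if the following hold.

- **(B1)** For all fixed $t,\eta>0$, the set $\{|A_t-t^{-1/\alpha}|>\eta\}$ is negligible.
- **(B2)** $\|T\|\le n^C$, and $\sup_xA_{t_0}(x)\le\ell^{-2}$ for some tame $t_0\ge1$.
- **(B3)** $n\|\langle\theta,\phi\rangle\|_4^4\le n^{-c}\,(\theta^\top(I+nT)\theta)^2$ for all $\theta$.
- **(B4)** The function $w$ is tame and bounded in every $L^p$, and $\{w<\exp(-\ell^{2/3})\}$ is negligible.
- **(B5)** $K\succeq\Lambda M^{-C}I$ with probability tending to one.

To describe the rescaling, define $b_j>0$ and $c_j>0$ for $j\ge1$ by
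$$\frac{2a\,j^{-\alpha}}{\zeta(\alpha)}\sinh(\alpha b_j)\tanh\frac{b_j}2=1,\qquad 1+2c_j=\begin{cases}\coth(\alpha b_j)/\tanh(b_j/2)&\text{for (E)},\\ \tanh(\alpha b_j/2)/\tanh(b_j/2)&\text{for (G)}.\end{cases} \tag{3.2}$$
The $b_j$ increase with $j$. Both ratios decrease in $b$; for (G), the logarithmic derivative is $\alpha/\sinh(\alpha b)-1/\sinh b<0$. Hence the $c_j$ decrease. Also $c_j=O(1/j)$.

**Proposition 2 (Existence of a balanced factorization).** Each kernel in Assumption 2.1 has a balanced factorization with $\Lambda=n^{1-\alpha}M^{O(1)}$. In case (P), $g\to1$ in every $L^p$. In cases (E) and (G), $g$ converges in measure to
$$g_\infty(z)=\exp\sum_{j\ge1}c_j(z_j^2-1).$$

Propositions 1 and 2 are proved in Appendices B and C.

## 4 Generalization properties

A balanced factorization reduces the variance to a deterministic linear equation. Let $Q_0=(I+nT)^{-1}$, and let $\mathcal K$ be the integral operator with kernel $n(\phi(x)^\top Q_0\phi(x'))^2$. Write
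$$v(x)=|K^{-1}k(X,x)|^2/g(x),\qquad\text{so that}\quad \mathcal V=\sigma_\varepsilon^2\int gv\,d\gamma .$$

**Proposition 3 (Deterministic equivalent of the variance profile).** Suppose the factorization is balanced. Let $y_n$ be deterministic functions, bounded in every $L^p$, with $\|y_n-w-\mathcal Ky_n\|_1\to0$. Then $\|v-(y_n-w)\|_p\to0$ for every $p<\infty$.

The proof is in Appendix A.

### 4.1 Variance

Let $N,t_1,t_2,\dots$ be independent, where $\mathbb P(N=m)=\tau^{m-1}/\alpha$ for $m\ge1$ and each $t_l$ has density
$$\frac{\sin(\pi/\alpha)}{\tau\,(\cosh 2\pi t-\cos(\pi/\alpha))},\qquad t\in\mathbb R. \tag{4.1}$$
Define
$$R_j=\prod_{l=1}^N\frac{\cos(\alpha b_jt_l)}{\cosh(b_j/2)} .$$

**Theorem 1 (Variance in the strongly anisotropic regime).** For all $\alpha>1$ and $\kappa,\psi>0$, the following hold.

**a)** In case (P), $\mathcal V\to\sigma_\varepsilon^2(\alpha-1)$.

**b)** In cases (E) and (G), if $c_1<1/2$, then
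$$\mathcal V\to\sigma_\varepsilon^2(\alpha-1)\,\mathsf C,\qquad \mathsf C=\mathbb E\prod_{j\ge1}\big(1-4c_j^2(1-R_j^2)\big)^{-1/2}. \tag{4.2}$$

**c)** In cases (E) and (G), if $c_1\ge1/2$, then $\mathcal V\to\infty$.

Since $0\le R_j^2\le\cosh^{-2}(b_j/2)$, the constant in (4.2) satisfies
$$1<\prod_j\big(1-4c_j^2\tanh^2(b_j/2)\big)^{-1/2}\le\mathsf C\le\prod_j(1-4c_j^2)^{-1/2}<\infty. \tag{4.3}$$

**Remark 1.** Every Taylor truncation of (E) of degree $D>\kappa$ falls under part a), although (E) itself does not. The intuition is as follows. At fixed degree, a given leading coordinate appears in a vanishing fraction of the learned features. At infinite degree, coordinate $j$ appears in a fraction $e^{-b_j}$ of them. The posterior variance then keeps the nonconstant shape $g_\infty$, and noise carried from $x'$ to $x$ is multiplied in variance by $g_\infty(x)/g_\infty(x')$.

### 4.2 Bias

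**Theorem 2 (Bias in the strongly anisotropic regime).**

**a)** In case (P), let $f_\star\ne0$ be any deterministic polynomial of degree at most $D$, possibly depending on $d$. With $\nu$ as in (3.1),
$$\frac{\mathcal B}{\|\nu(T_k+\nu)^{-1}f_\star\|_2^2}\to\alpha .$$

**b)** In cases (E) and (G) with $c_1<1/2$, with probability tending to one, $\mathcal B\le n^{1-\alpha+o(1)}\|f_\star\|_{\mathcal H}^2$. Hence (4.2) is the limit of the whole excess risk when $\|f_\star\|_{\mathcal H}$ is bounded.

We now specialize part a) to the targets of [RWL]. Label the eigenpairs by multi-indices $|\beta|\le D$, matching their ranks with those of $\lambda_\beta^0=h_{|\beta|}|\beta|!\,\sigma^\beta$. Identify $\beta$ with the list $i_1\le\dots\le i_m$ of its indices, where $m=|\beta|$.

**Corollary 1 (Exact phase diagram).** In case (P), let $f_\star=\sum_\beta\theta_\beta e_\beta$ with $\theta_\beta=\theta_m(i_1\cdots i_m)^{-\omega}$. Suppose the energies $E(m)=\sum_{|\beta|=m}\theta_\beta^2$ are fixed and $E(D)>0$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Then the ratio of $\mathcal B$ to the following quantity tends to one:
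$$\begin{cases}\alpha\sum_{m\ge\kappa}E(m),&0\le\omega<\tfrac12,\\[3pt] \alpha\sum_mE(m)\,\mathbb P(U_1+\dots+U_m>\kappa),&\omega=\tfrac12,\\[3pt] \theta_D^2\,\Gamma\big(\tfrac{2\omega-1}\alpha\big)\Gamma\big(2-\tfrac{2\omega-1}\alpha\big)\,\mu_dY^{1-2\omega},&\tfrac12<\omega<\alpha+\tfrac12,\\[3pt] \alpha\nu^2\|T_k^{-1}f_\star\|_2^2,&\omega>\alpha+\tfrac12 .\end{cases}$$

The last two lines have orders $n^{1-2\omega}\ell^{2\omega(D-1)}$ and $n^{-2\alpha}\ell^{2\alpha(D-1)}$. At $\omega=1/2$, the staircase of the first line becomes a continuous, piecewise polynomial function of $\kappa$.

## 5 Case study: the Gaussian kernel

**Corollary 2.** Consider kernel (G).

1. For every $a>0$, the deterministic equivalent (2.1) tends to $\sigma_\varepsilon^2(\alpha-1)$. It therefore never gives the limit of $\mathcal V$.
2. If $1<\alpha\le2$, then $\mathcal V$ has a finite limit for every $a$, and $\mathsf C\to\infty$ as $a\to\infty$.
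3. If $\alpha>2$, let $b_\star>0$ solve $\tanh(\alpha b_\star/2)=2\tanh(b_\star/2)$. Then $\mathcal V$ has a finite limit if and only if
$$a<a_\star:=\frac{\zeta(\alpha)}{2\sinh(\alpha b_\star)\tanh(b_\star/2)} .$$
For example, $a_\star=\zeta(3)/8$ when $\alpha=3$.

*Proof.* Part 1 is proved in Appendix C.5. The ratio $\tanh(\alpha b/2)/\tanh(b/2)$ decreases strictly from $\alpha$ to $1$, and $b_1$ decreases in $a$. Theorem 1 then gives both finiteness criteria. As $a\to\infty$, the number of $j$ with $b_j\in[1,2]$ diverges, and so does the lower bound in (4.3). For $\alpha=3$, put $t=\tanh(b_\star/2)$. Then $(3+t^2)/(1+3t^2)=2$, so $t^2=1/5$ and $\sinh(3b_\star)=20t$. ∎

For kernel (E), the ratio in (3.2) decreases from $\infty$ to $1$. That kernel therefore has a finite critical value of $a$ for every $\alpha>1$.

## 6 Conclusion

Under strong anisotropy, the spectral prediction for kernel interpolation is exact at every fixed polynomial degree $D>\kappa$. For the exponential and Gaussian kernels, the leading input coordinates continue to shape the posterior variance. This raises the variance above the plateau and can make it diverge. The exact bias for these two kernels, and the variance for other kernels of infinite degree, remain open.

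## Appendix A. Deterministic equivalents

We prove Proposition 3. The standard facts (F1)–(F4) are stated in Appendix D.

For a symmetric operator $B$, write $B(x,x')=\phi(x)^\top B\phi(x')$ and $N_B(x)^2=n\int B(x,x')^2d\gamma(x')$. By (B2), $A_t\le\max(1,t_0/t)$ and $|\phi|^2\le n^C$. If $\pm B\preceq mQ_0$, then $\theta=B\phi(x)$ satisfies $\theta^\top(I+nT)\theta\le m^2A_1(x)$. Together with (B3), this gives
$$N_B(x)^2\le m^2A_1(x),\qquad n\int B(x,x')^4d\gamma(x')\le n^{-c}m^4A_1(x)^2. \tag{A.1}$$

### A.1 An a priori bound

Let $\phi_i=\phi(x_i)$. For a function $0<\rho\le1$, define
$$\Pi^\rho=\Big(I+\sum_i\phi_i\phi_i^\top/\rho(x_i)\Big)^{-1},\qquad P^\rho(x)=\Pi^\rho(x,x).$$
A subscript $-i$ means that sample $i$ is removed.

The vectors $\xi_i=(t_0+nT)^{-1/2}\phi_i$ satisfy $|\xi_i|^2\le\ell^{-2}$ and $n\mathbb E\xi_i\xi_i^\top\preceq I$. Apply (F2) with $R=\ell^{-2}$ and $W=\ell^{-2}(n\mathbb E\xi_1\xi_1^\top+uu^\top)$, where $u$ is any unit vector. It shows that $\|\sum_i(\xi_i\xi_i^\top-\mathbb E\xi_i\xi_i^\top)\|\le1/3$ is overwhelming. On this event,
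$$\Pi^\rho\preceq\Big(I+\sum_i\phi_i\phi_i^\top\Big)^{-1}\preceq2t_0Q_0, \tag{A.2}$$
and the same holds with one or two samples removed. The quantities whose expectations we take below are polynomially bounded, so the complementary event contributes $O(n^{-C})$ for every $C$.

### A.2 The self-consistent equation

Fix $\lambda=M^{-C_0}$ with $C_0$ large, and let $\bar w=\max(w,\exp(-\ell^{2/3}))$. Take $\rho\in\{\lambda\bar w,2\lambda\bar w\}$, so that $n^{-o(1)}\le\rho\le1/M$. Put $q=\rho+\mathbb EP^\rho$, which is tame by (A.2). We drop the superscript $\rho$.

For a positive function $b$ bounded above and below, define
$$Q_b=\Big(I+n\int\frac{\phi\phi^\top}b\,d\gamma\Big)^{-1},\qquad A[b](x)=\frac{Q_b(x,x)}{b(x)} .$$
Then $Q_b\preceq\max(1,\sup b)Q_0$, and $A[t]=A_t$ for constant $t$. We claim that
$$A[q]=1-\rho/q+e,\qquad\|e\|_1\le n^{-c}. \tag{A.3}$$

The Sherman–Morrison formula gives
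$$\Pi_{-i}-\Pi=\frac{\Pi_{-i}\phi_i\phi_i^\top\Pi_{-i}}{\rho(x_i)+P_{-i}(x_i)} .$$
By (A.1) and (A.2), it follows that $0\preceq\mathbb E(\Pi_{-i}-\Pi)\preceq n^{-1+o(1)}Q_0$ and $\mathbb E(P_{-i}(x)-P(x))^2\le n^{-1-c}$. The Efron–Stein inequality then yields, uniformly in $x$,
$$\mathbb E(\rho+P-q)^2(x)+\mathbb E(\rho+P_{-i}-q)^2(x)\le n^{-c}. \tag{A.4}$$

Taking expectations in $\Pi\Pi^{-1}=I$ gives $I=\mathbb E\Pi+n\mathbb E\int\Pi_{-n}\phi\phi^\top/(\rho+P_{-n})\,d\gamma$. Consequently,
$$\mathbb E\Pi-Q_q=\mathbb E(\Pi-\Pi_{-n})(Q_q^{-1}-I)Q_q+n\,\mathbb E\int\Pi_{-n}\phi\phi^\top Q_q\Big(\frac1q-\frac1{\rho+P_{-n}}\Big)d\gamma .$$
Evaluate this at $(x,x)$. The first term is at most $n^{-1+o(1)}$ in absolute value, because $0\preceq Q_q^{-1}-I\preceq n^{o(1)}Q_0^{-1}$. By Cauchy–Schwarz, the second term has $L^1$ norm at most
$$\mathbb E\int N_{\Pi_{-n}}N_{Q_q}\Big|\frac1q-\frac1{\rho+P_{-n}}\Big|\,d\gamma\le n^{-c},$$
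where we used (A.1) and (A.4). Dividing by $q\ge n^{-o(1)}$ proves (A.3).

### A.3 Stability

If $b\le b'$, then $Q_b\preceq Q_{b'}$. Since $n\int A[b]=\operatorname{Tr}(I-Q_b)$, we also have $\int A[b]\ge\int A[b']$.

Fix $t>1$, and let $S=\{q>t\}$ and $b=\min(q,t)$. Then $A[b]\le A[q]$ off $S$, and $A[b]\le A_t$ on $S$. Hence
$$0\le\int(A[b]-A[q])\le\int_S(A_t-1+1/M)+\|e\|_1 .$$
Since $t^{-1/\alpha}<1$ and $A_t$ is tame, (B1) shows that $S$ is negligible.

For $t<1$, let $S=\{q<t\}$ and $b=\max(q,t)$. The inequalities reverse and give $0\ge\int_S(A_t-1)-\|e\|_1$. So this set is negligible too. A diagonal argument now provides $\eta_n\to0$ such that $\{|q-1|>\eta_n\}$ is negligible.

Next we compare $Q_q$ with $Q_0$. For $b\le b'$, the inequality $nT\preceq(\sup b')Q_{b'}^{-1}$ gives
$$\operatorname{Tr}T(Q_{b'}-Q_b)\le\frac{\sup b'}n\operatorname{Tr}\big[(Q_b^{-1}-Q_{b'}^{-1})Q_b\big]\le(\sup b')\int_{\{b<b'\}}A[b].$$
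Let $q^+=\max(q,1-\eta_n)$ and $\hat q=\min(q^+,1+\eta_n)$. Apply the last bound to the pairs $(q,q^+)$ and $(\hat q,q^+)$, using that $A[q]\le1+|e|$ and that $A[\hat q]$ is tame. It shows that $Q_q-Q_{\hat q}$ is a difference of two operators $R$ with $0\preceq R\preceq M^CQ_0$ and negligible $\operatorname{Tr}TR$. For each of them, $\int N_R^2=n\operatorname{Tr}(TRTR)\le M^C\operatorname{Tr}TR$ is negligible.

Moreover, $\pm(Q_{\hat q}-Q_0)\preceq\eta_nQ_0$. Also $N_{Q_0}^2=\mathcal K1\le A_2$, because $y/(1+y)^2\le1/(2+y)$.

Let $q_1,q_2$ correspond to $\rho=\lambda\bar w$ and $\rho=2\lambda\bar w$. By the above, (A.1) and (B1), there is a set $\Omega$ with negligible complement on which, uniformly and for $i=1,2$,
$$q_i=1+o(1),\qquad N_{Q_{q_i}-Q_0}=o(1),\qquad N_{Q_0}^2\le2^{-1/\alpha}+o(1). \tag{A.5}$$

### A.4 A finite difference in the ridge

Put $\bar q=\sqrt{q_1q_2}$ and $y=(q_2-q_1)/(\lambda\bar q)$. Since $q_1\le q_2\le2q_1$, we have $0\le y\le1/\lambda$. By (A.3) and the resolvent identity, for $x\in\Omega$,
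$$y(x)=\frac{\bar w(x)}{\bar q(x)}+\int\mathcal K'(x,x')y(x')\,d\gamma(x')+e'(x),\qquad\mathcal K'(x,x')=\frac{nQ_{q_1}(x,x')Q_{q_2}(x,x')}{\bar q(x)\bar q(x')},$$
where $e'$ is negligible in $L^1(\Omega)$.

We have $N_{Q_{q_i}}^2\le(\sup q_i)\,q_iA[q_i]$. So the part of the integral over $x'\notin\Omega$ has $L^1(\Omega)$ norm at most $M^C\int_{\Omega^c}\sqrt{A[q_1]A[q_2]}$, which is negligible. Absorb it into $e'$. All other terms are then tame on $\Omega$, so $e'$ is tame, and hence negligible in every $L^p(\Omega)$.

The kernels $\mathcal K$ and $\mathcal K'$ are symmetric. By (A.5) and the Schur test, on every $L^p(\Omega)$ their restrictions satisfy
$$\|\mathcal K'-\mathcal K\|=o(1),\qquad\|\mathcal K\|\le2^{-1/\alpha}+o(1).$$
Thus $y$ is bounded in every $L^p$, and $(I-\mathcal K)(1_\Omega y)=w+o(1)$ in $L^1(\Omega)$. The same equation holds for $y_n$, because $\mathcal K1$ is tame and $\Omega^c$ is negligible. Inverting $I-\mathcal K$ on $L^1(\Omega)$ and interpolating between $L^p$ norms, we obtain
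$$\|(q_2-q_1)/\lambda-y_n\|_p\to0\quad\text{for every }p<\infty. \tag{A.6}$$

### A.5 Removing the ridge

By the Woodbury identity, $\Lambda g(x)P^{\lambda w}(x)=k(x,x)-k(x,X)(K+\Lambda\lambda)^{-1}k(X,x)$. Therefore
$$\tilde v:=\frac{P^{2\lambda w}-P^{\lambda w}}\lambda=\frac1g\,k(\cdot,X)(K+\Lambda\lambda)^{-1}(K+2\Lambda\lambda)^{-1}k(X,\cdot).$$
On the event in (B5), $\tilde v=(1+o(1))v$ uniformly, provided $C_0$ is large. On (A.2), $\tilde v$ is tame.

For $i=1,2$, the operator $R=\Pi^{i\lambda\bar w}-\Pi^{i\lambda w}$ satisfies $0\preceq R\preceq2t_0Q_0$ on (A.2). Its rank is at most the number of samples with $w\ne\bar w$. Hence $\int R(x,x)\,d\gamma\le2t_0\operatorname{rank}(R)/n$, which has negligible expectation by (B4).

Combining this with (A.4), the function $\tilde v-[(q_2-q_1)/\lambda-\bar w]$ has negligible expected $L^1$ norm on (A.2). It is tame there, so it tends to zero in every $L^p$. Now (A.6) proves Proposition 3. ∎

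The rank argument also applies to $\Pi_{-i}$. With (A.4) and (A.5), it shows that for each fixed $\eta>0$,
$$(\mathbb P\otimes\gamma)\big(|P^{\lambda w}_{-i}(x)-1|>\eta\big)\ \text{is negligible}. \tag{A.7}$$

## Appendix B. Polynomial kernels

### B.1 Proof of Proposition 1

**Counting.** Let $J=\lceil\ell\rceil$ and $\epsilon=\ell^{-1/2}$. Let $\mathcal I$ be the set of multi-indices of degree $D$ whose indices all exceed $J$. Let $\mathcal I^c$ be the remaining multi-indices of degree at most $D$.

Summing over the first $m-1$ indices gives, for $m\ge1$,
$$\#\{i\in[d]^m:i_1\cdots i_m\le u\}\le u(1+\log d)^{m-1}. \tag{B.1}$$
For $D\ge2$, the same summation shows that $O(u\ell^{D-2}\log J)$ elements of $\mathcal I^c$ have product at most $u$. For $D=1$, $|\mathcal I^c|=J+1$.

Let $u\asymp Y$. The volume of $\{y\in[J,d]^D:\prod_ly_l\le u\}$ is
$$\log^{D-1}(d/J)\int_{-\infty}^{\log u}e^tf_D\Big(\frac{t-D\log J}{\log(d/J)}\Big)dt\sim D!\,\mu_du .$$
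Rounding the coordinates up changes their product by at most a factor $(1+1/J)^D$. So the integer tuples have the same asymptotic count. Tuples with a repeated index number $O(\sqrt u)$ for $D=2$ and $O(u\ell^{D-3})$ for $D\ge3$. Hence $(1+o(1))\mu_du$ elements of $\mathcal I$ have product at most $u$.

Now use $F(y)=\int_0^y(1+u)^{-2}du$ and dominated convergence, which (B.1) justifies. For fixed $t>0$ we get
$$\frac1n\sum_{\mathcal I}F\Big(\frac{\lambda^0_\beta}{t\nu}\Big)\to t^{-1/\alpha},\qquad\frac1n\sum_{\mathcal I^c}F\Big(\frac{\lambda^0_\beta}{t\nu}\Big)=O(\epsilon). \tag{B.2}$$
Both normalized sums are also at most $Ct^{-1/\alpha}$, uniformly in $t>0$.

**Hermite comparison.** Let $k_0=\sum_\beta\lambda^0_\beta H_\beta\otimes H_\beta$. On polynomials of degree at most $D$, the two RKHS norms are
$$\|f\|_k^2=\sum_m\frac{|\nabla^mf(0)|^2}{h_m\,m!^2},\qquad\|f\|_{k_0}^2=\sum_m\frac{|\mathbb E\nabla^mf|^2}{h_m\,m!^2}=\|e^{\Delta_\sigma/2}f\|_k^2,$$
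where $\Delta_\sigma=\sum_j\sigma_j\partial_{x_j}^2$. By Cauchy–Schwarz, $\Delta_\sigma$ has norm at most $C(\sum_j\sigma_j^2)^{1/2}$ on $\mathcal H$. Thus $ck_0\preceq k\preceq Ck_0$.

Let $k_1=h(\langle x_{>J},x'_{>J}\rangle)$. The same argument compares $k_1$ with the part of $k_0$ that uses only indices above $J$, with constants $1+O(\epsilon)$. The kernel $k-k_1$ is positive semidefinite and is built from monomials containing an index at most $J$. These are orthogonal to $H_\beta$ for $\beta\in\mathcal I$. Therefore
$$k-k_1\preceq C\sum_{\mathcal I^c}\lambda_\beta^0H_\beta\otimes H_\beta .$$

**Leverage.** The function
$$\mathcal L(x)=\sum_jF\Big(\frac{\lambda_j}{t\nu}\Big)e_j(x)^2=\sup_f\frac{f(x)^2}{\|f\|_2^2+t\nu\|f\|_k^2}$$
is increasing in the kernel. Its mean $\operatorname{Tr}T_k(T_k+t\nu)^{-1}$ is subadditive in the kernel. Let $\mathcal L_0=\sum_{\mathcal I}F(\lambda_\beta^0/t\nu)H_\beta^2$. The comparisons above and (B.2) give
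$$\mathcal L\ge(1-C\epsilon)\mathcal L_0,\qquad\int\mathcal L\le\int\mathcal L_0+C\epsilon n .$$
Hence $\|\mathcal L-\mathcal L_0\|_1\le C\epsilon n$.

The variables $H_\beta^2$ and $H_{\beta'}^2$ have bounded covariance, and they are independent unless $\beta$ and $\beta'$ share an index. Replacing one copy of an index $j$ by $1$ injects $\{\beta\in\mathcal I:\beta_j>0\}$ into $\mathcal I^c$ and increases $\lambda^0_\beta$. So (B.2) gives $\operatorname{Var}\mathcal L_0\le C\epsilon n^2$.

Thus $\mathcal L/n$ is a polynomial of degree at most $2D$ whose mean tends to $t^{-1/\alpha}$, and it lies within $C\ell^{-1/4}$ of its mean in $L^1$. The tail bound in (F1) gives the second claim of Proposition 1. The first claim follows from Lemma D.2, applied to $n^{-1}\sum_j\delta_{\lambda_j/\nu}$. ∎

### B.2 Proof of Proposition 2 for (P), and of Theorem 1a

Take $\Lambda=n\nu$ and $\phi^0=(\sqrt{\lambda_j/\Lambda}\,e_j)_j$. Let $T^0$ and $A^0_t=\mathcal L/n$ be the associated quantities. With $t_0=\ell^{4\alpha}$, we have $\int A^0_{t_0}\le C\ell^{-4}$. Define
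$$g=\max(1,2\ell^2A^0_{t_0}),\qquad\phi=\phi^0/\sqrt g .$$
By (F1), $g=1$ outside a negligible set, and $g\to1$ in every $L^p$. By Cauchy–Schwarz and (F1), $(1-o(1))T^0\preceq T\preceq T^0$. Conditions (B1), (B2) and (B4) follow. Condition (B3) follows from (F1), and (B5) from Lemma D.1.

The map $t\mapsto A_t(x)$ is convex. So (B1) gives
$$\mathcal K1=A_1+\partial_tA_t|_{t=1}\to\tau \tag{B.3}$$
in measure. Since $0\le\mathcal K1\le A_1$, the convergence holds in every $L^p$. The same holds for $\phi^0$. Proposition 3 now applies with $y_n=\alpha$, and gives $\int gv\to\alpha-1$. ∎

### B.3 Proof of Theorem 2a

Divide the kernel by $\Lambda$, and write $k_x=k(x,\cdot)/\Lambda$, $S=T_k/\Lambda$ and $Q=(I+nS)^{-1}=\nu(T_k+\nu)^{-1}$. We first use the ridge $\lambda=\ell^{-C_0}$ of Appendix A, with noiseless labels.

Let $r=f_\star-\hat f_\lambda$ be the residual, and let $r_i$ be the residual without sample $i$. Define
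$$P_i(x,x')=\phi^0(x)^\top\Pi_{-i}^{\lambda w}\phi^0(x'),\qquad\hat r_i(x)=\frac{r_i(x)}{\lambda+P_i(x,x)} .$$
The leave-one-out identities are
$$\hat f_\lambda=\sum_i\hat r_i(x_i)k_{x_i},\qquad r=r_i-\hat r_i(x_i)P_i(\cdot,x_i). \tag{B.4}$$

Put $b=(\mathbb E\|r\|_2^4)^{1/2}+\|Qf_\star\|_2^2$. All nonzero eigenvalues of $S$ lie in $[n^{-C},n^C]$, and residuals have RKHS norm at most that of $f_\star$. So every residual has squared $L^2$ norm at most $n^Cb$, and the failure of (A.2) can again be ignored.

**Concentration.** By (A.2), the integral operator of $P_i$ has norm at most $\ell^C/n$, and $\|P_i(\cdot,x)\|_2^2\le\ell^CA_1^0(x)/n$. Integrating over $x_i$ in (B.4) and using (F1) gives
$$\mathbb E_{x_i}\|r-r_i\|_2^2+\Big(\mathbb E_{x_i}\big(\|r\|_2^2-\|r_i\|_2^2\big)^2\Big)^{1/2}\le\frac{\ell^C}n\|r_i\|_2^2 .$$
Removing one or two samples therefore changes $\mathbb E\|r\|_2^2$ and $(\mathbb E\|r\|_2^4)^{1/2}$ by $o(b)$. By Efron–Stein,
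$$\operatorname{Var}\|r\|_2^2\le\ell^Cb^2/n. \tag{B.5}$$
By (A.7), Hölder's inequality and (F1), we also have
$$\mathbb E\int(\hat r_i-r_i)^2(1+A_1^0)\,d\gamma=o(b). \tag{B.6}$$

**The mean.** For a function $u$, put $\xi_i[u]=u(x_i)Qk_{x_i}-QSu$. This has mean zero in $x_i$ whenever $u$ does not depend on $x_i$. By (B.4),
$$r=Qf_\star-\sum_i\xi_i[\hat r_i]+QS\sum_i(r-\hat r_i).$$
Since $\|QS\|\le1/n$, the last term has mean square $o(b)$. By (B.3) for $\phi^0$, $n\|Qk_x\|_2^2\to\tau$ in every $L^p$. With (B.6), this gives
$$\sum_i\mathbb E\|\xi_i[\hat r_i]\|_2^2=\tau\,\mathbb E\|r\|_2^2+o(b).$$

For the cross terms, use the subscript $12$ when both samples are removed, and let $\delta_i=\hat r_i-\hat r_{12}$. Integrating over $x_1$ or $x_2$ shows that
$$\mathbb E\langle\xi_1[\hat r_1],\xi_2[\hat r_2]\rangle=\mathbb E\langle\xi_1[\delta_1],\xi_2[\delta_2]\rangle .$$
The rank-one update formulas give
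$$|\delta_1(x)|\le\lambda^{-2}|r_{12}(x_2)P_{12}(x,x_2)|+\lambda^{-3}|r_{12}(x)|P_{12}(x,x_2)^2 .$$
By (F1), the $L^4$ norm of $\delta_1$ in $(x,x_2)$ is at most $\ell^Cn^{-1/2}\|r_{12}\|_2$. The same holds for $\delta_2$. We also have
$$\Big(\iint\langle Qk_x,Qk_{x'}\rangle^2\Big)^{1/2}=\|Q^2S^2\|_{\rm HS}\le Cn^{-3/2},\qquad\int\|Qk_x\|_2^2\le\frac Cn,\qquad\|QS\|\le\frac1n .$$
Expanding the inner product, each cross term is at most $\ell^Cn^{-5/2}b$ in absolute value. Their sum is $o(b)$. Therefore
$$\mathbb E\|r\|_2^2=\|Qf_\star\|_2^2+\tau\,\mathbb E\|r\|_2^2+o(b).$$
With (B.5), this gives $b\asymp\|Qf_\star\|_2^2$ and $\|r\|_2^2/\|Qf_\star\|_2^2\to\alpha$.

**Removing the ridge.** The difference $\hat f_0-\hat f_\lambda$ is $\lambda$ times the minimum-norm interpolant of $u=(\hat r_i(x_i))_i$, and $\mathbb E|u|^2=O(nb)$. By the second inequality in (A.2) and by (B5),
$$n\|\hat f_0-\hat f_\lambda\|_2^2\le Ct_0\lambda^2\big(1+\Lambda/\lambda_{\min}(K)\big)|u|^2\le\lambda^2\ell^C|u|^2 .$$
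This last exponent $C$ does not depend on $C_0$. For large $C_0$, we get $\|\hat f_0-\hat f_\lambda\|_2^2/b\to0$. ∎

### B.4 Proof of Corollary 1

We evaluate $\|Qf_\star\|_2^2=\sum_\beta\theta_\beta^2(1+\lambda_\beta/\nu)^{-2}$. Write $\pi_\beta=i_1\cdots i_m$. The Hermite comparison gives $\lambda_\beta/\nu\asymp(Y/\pi_\beta)^\alpha$. The counting functions of $(\lambda_\beta)$ and $(\lambda^0_\beta)$ have the same asymptotics at scale $\nu$. Hence $\lambda_\beta/\nu\sim(Y/\pi_\beta)^\alpha$, uniformly over $|\beta|=D$ with $\pi_\beta/Y$ in a compact subset of $(0,\infty)$.

If $\omega<1/2$, then $\log(\pi_\beta/d^m)$ is tight under the weights $\theta_\beta^2/E(m)$ on degree $m$. Since $Y\asymp d^\kappa/\ell^{D-1}$, degrees $m<\kappa$ contribute $o(1)$ and degrees $m\ge\kappa$ contribute $E(m)+o(1)$. Here $m=\kappa$ forces $D\ge2$, so that $Y=o(d^\kappa)$.

If $\omega=1/2$, repeated indices have vanishing weight, and $\log\pi_\beta/\log d$ converges in law to $U_1+\dots+U_m$. This gives the second line.

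If $1/2<\omega<\alpha+1/2$, then by (B.1) the range $\pi_\beta\asymp2^jY$ contributes at most
$$C\mu_dY^{1-2\omega}\,2^{j(1-2\omega)}\min(1,2^{2\alpha j}).$$
This is summable over $j\in\mathbb Z$, and degrees below $D$ contribute a lower order. The sum is therefore asymptotic to
$$\theta_D^2\mu_d\int_0^\infty\frac{u^{-2\omega}\,du}{(1+(Y/u)^\alpha)^2}.$$
The substitution $t=(Y/u)^\alpha$ turns this into a beta integral, which gives the third line.

If $\omega>\alpha+1/2$, the series $\sum_\beta\theta_\beta^2/\lambda_\beta^2$ is of order one and has uniformly small tails. This gives the last line. ∎

## Appendix C. Exponential and Gaussian kernels

### C.1 The factorization

Write $a_j=a\sigma_j=a_1j^{-\alpha}$. Let $s=(1+\delta)/\alpha$, where $\delta\asymp\ell^{-1/2}$ is chosen below. For $j\le d$, define $\varrho_j\in(0,1)$ by
$$a_j=\frac{r_j}{u_j(1-r_j^2)},\qquad r_j=\varrho_j^{1/s},\qquad u_j=\frac{1-\varrho_j}{1+\varrho_j} .$$
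The right side of the first equation increases from $0$ to $\infty$ in $\varrho_j$. So the solution is unique and continuous in $s$. The $\varrho_j$ stay away from $1$, and
$$r_j=a_j(1+O(1/j)),\qquad\varrho_j\le Cj^{-1-\delta},\qquad\varrho_j\to e^{-b_j}\ \text{ for fixed }j .$$
In particular, $Z=\prod_j(1-\varrho_j)^{-1}=e^{O(1/\delta)}$ is tame.

In this appendix, $e_\beta(z)=\prod_{j\le d}e_{j,\beta_j}(z_j)$, where
$$e_{j,m}(z)=u_j^{-1/4}e^{z^2(1-1/u_j)/4}H_m(z/\sqrt{u_j}).$$
These functions are orthonormal in $L^2(\gamma)$. Mehler's formula (F3) gives
$$k(x,x')=\prod_{j\le d}\Big[\sqrt{u_j(1-r_j^2)}\;e^{c_{j,n}(z_j^2+z_j'^2)/2}\Big]\sum_\beta r^\beta e_\beta(z)e_\beta(z'), \tag{C.1}$$
where $1+2c_{j,n}$ equals $(1+r_j^2)/(u_j(1-r_j^2))$ for (E) and $(1-r_j)/(u_j(1+r_j))$ for (G). Thus $0<c_{j,n}\le C\varrho_j$ and $c_{j,n}\to c_j$. For complex $|y|<1$, the same formula gives
$$W_j(y):=\sum_my^me_{j,m}(z_j)^2=\frac1{\sqrt{u_j(1-y^2)}}\exp\Big[\frac{z_j^2}2\Big(1-\frac{1-y}{u_j(1+y)}\Big)\Big]. \tag{C.2}$$
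The point of our choice of $u_j$ is that $W_j(\varrho_j)=(1-\varrho_j)^{-1}$ does not depend on $z_j$.

Set
$$J_0=\lfloor\ell^{10}\rfloor,\qquad B_0=a_1^sJ_0^{-\delta},\qquad E_0=\alpha B_0/\delta^2,\qquad\Delta^2=2\alpha^2B_0/\delta^3 .$$
We choose $\delta$ so that
$$n=\frac{\sqrt{2\pi}\,e^{sE_0}Z}{2\Delta\sin\pi s}. \tag{C.3}$$
The logarithm of the right side is $(a_1^{1/\alpha}+o(1))/\delta^2$, uniformly for $\delta\sqrt\ell$ in compact subsets of $(0,\infty)$. The intermediate value theorem therefore gives a solution $\delta\asymp\ell^{-1/2}$. It satisfies $\Delta\asymp\ell^{3/4}$ and $E_0=\alpha\ell+O(\sqrt\ell)$.

Define
$$y_\beta=e^{E_0}r^\beta,\qquad\phi=\big(\sqrt{y_\beta/n}\;e_\beta\big)_\beta,\qquad g=\exp\sum_{j\le d}c_{j,n}(z_j^2-1).$$
By (C.1), this is a factorization with $nT=\operatorname{diag}(y_\beta)$ and $\Lambda=n^{1-\alpha}e^{O(\sqrt\ell)}$.

### C.2 A local limit theorem

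Let $\mathcal G$ be the set of $z$ such that $z_j^2\le\ell^{2/3}$ for all $j\le J_0$, and $|\sum_{j\le m}(z_j^2-1)|\le m^{3/4}$ for all $m\ge J_0$. Its complement has measure at most $2J_0\exp(-\ell^{2/3}/2)+2\sum_{m\ge J_0}e^{-c\sqrt m}$, which is negligible.

Fix $J\ge0$. Split $\beta=(\mathbf k,\beta'')$ and $z=(z',z'')$ after coordinate $J$. Define
$$A_t^{(J)}(z)=\frac1n\sum_{\beta''}F\big(e^{E_0}r^{\beta''}/t\big)\,e_{\beta''}(z'')^2,$$
so that $A_t^{(0)}=A_t$.

**Lemma C.1.** For all $z$ and $t>0$, $A^{(J)}_t(z)\le C\Delta t^{-s}$. For fixed $t$, uniformly on $\mathcal G$,
$$A_t^{(J)}\to t^{-1/\alpha}\prod_{j\le J}(1-e^{-b_j}).$$

*Proof.* The bound follows from $F(y)\le y^s$, (C.2) and (C.3).

Put $\varsigma=s+i\xi$. Mellin inversion gives $F(y)=\int_{\mathbb R}y^\varsigma\,d\xi/(2\sin\pi\varsigma)$. By absolute convergence and (C.3),
$$A_t^{(J)}=\prod_{j\le J}(1-\varrho_j)\,\frac\Delta{\sqrt{2\pi}}\int t^{-\varsigma}\frac{\sin\pi s}{\sin\pi\varsigma}\chi(\xi)\,d\xi,\qquad\chi(\xi)=e^{i\xi E_0}\prod_{J<j\le d}\frac{W_j(r_j^\varsigma)}{W_j(\varrho_j)}. \tag{C.4}$$
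Each ratio in $\chi$ has modulus at most one, because $W_j$ has nonnegative coefficients. By (C.2),
$$(\log W_j)'(y)=z_j^2+O\big((1+z_j^2)\varrho_j\big)\qquad\text{for }|y|\le\varrho_j. \tag{C.5}$$

Let $z\in\mathcal G$ and $|\xi|\le\ell$. For $j>J_0$ we have $r_j^\varsigma=a_1^\varsigma j^{-\alpha\varsigma}(1+O(\ell/j))$. Summation by parts and comparison with an integral give
$$\sum_{J_0<j\le d}z_j^2r_j^\varsigma=\Xi(\xi)+O\big(\ell J_0^{-1/4}+d^{-\delta}/\delta\big),\qquad\Xi(\xi)=\frac{a_1^\varsigma J_0^{1-\alpha\varsigma}}{\alpha\varsigma-1}=\frac{B_0e^{-i\xi B_1}}{\delta+i\alpha\xi},$$
where $B_1=\alpha\log J_0-\log a_1=O(\log\ell)$. The error is $o(1)$, because $\log d\asymp\ell$. By (C.5), the factors of $\chi$ with $j>J_0$ therefore have product $\exp(\Xi(\xi)-\Xi(0)+o(1))$.

Since $|\Xi(\xi)|=B_0(\delta^2+\alpha^2\xi^2)^{-1/2}$, we deduce
$$|\chi(\xi)|\le C\exp\big(-c\min(\Delta^2\xi^2,1/\delta)\big),\qquad|\xi|\le\ell. \tag{C.6}$$

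When $\Delta\xi$ is bounded, Taylor expansion gives $\Xi(\xi)-\Xi(0)=-i\xi E_0-\Delta^2\xi^2/2+o(1)$. In the same range, (C.5) bounds the logarithm of the factors with $j\le J_0$ by
$$C\ell^{2/3}|\xi|\sum_{j\le J_0}\varrho_j\log(1/r_j)=O\big(\ell^{2/3-3/4}\log^2\ell\big)=o(1).$$
So $\chi(\xi/\Delta)\to e^{-\xi^2/2}$ locally uniformly.

Finally, $|\sin\pi\varsigma|\ge\sin(\pi s)\cosh(\pi\xi)$. This bound controls $|\xi|>\ell$ in (C.4), and (C.6) controls the intermediate range. The limit follows. ∎

### C.3 Proof of Proposition 2 for (E) and (G)

Lemma C.1 and $\|T\|=e^{E_0}/n$ give (B1) and (B2). Lemma D.1 gives (B5).

For (B4), note that $w\le\exp\sum_jc_{j,n}$ is tame and that $\int w^p\le\exp(p^2\sum_jc_{j,n}^2)\le C_p$. Also
$$\int g^p=\prod_je^{-pc_{j,n}}(1-2pc_{j,n})^{-1/2}=O(1)\qquad\text{whenever }0<p<1/(2c_1). \tag{C.7}$$
Markov's inequality completes (B4). Since $c_{j,n}\le C/j$, we have $\log g\to\log g_\infty$ in $L^2$. In particular, $w\to w_\infty:=1/g_\infty$ in every $L^p$.

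It remains to prove (B3). Fix $J$ such that $\varrho_j^{-1/4}\ge3$ for all $j>J$. By (C.2), for $0<y<1$ the function $W_j(y)$ is in $L^2(\gamma)$ exactly when $u_j(1+y)/(1-y)<2$. At $y=\sqrt{\varrho_j}$ this ratio equals $(1+\sqrt{\varrho_j})^2/(1+\varrho_j)$, which stays strictly below $2$. We can therefore fix $\vartheta\in(1/4,1/2)$ such that $\|W_j(\varrho_j^\vartheta)\|_2\le C$ for all $j\le J$.

Write $f=\sum_\beta f_\beta e_\beta=\sum_{\mathbf k}e_{\mathbf k}(z')f_{\mathbf k}(z'')$. By Cauchy–Schwarz,
$$f^2\le\prod_{j\le J}W_j(\varrho_j^\vartheta)\sum_{\mathbf k}\varrho^{-\vartheta\mathbf k}f_{\mathbf k}^2 .$$
Since $z'$ and $z''$ are independent, $\|f\|_4^2\le C\sum_{\mathbf k}\varrho^{-\vartheta\mathbf k}\|f_{\mathbf k}\|_4^2$.

Let $\gamma_u=\bigotimes_{J<j\le d}\mathcal N(0,u_j)$. Each $f_{\mathbf k}$ is $(d\gamma_u/d\gamma)^{1/2}$ times a Hermite series for $\gamma_u$, and $d\gamma_u/d\gamma\le\prod_ju_j^{-1/2}\le Z$. So (F1) gives $\|f_{\mathbf k}\|_4^2\le Z\sum_{\beta''}3^{|\beta''|}f_{(\mathbf k,\beta'')}^2$. Hence
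$$\|f\|_4^2\le M^C\sum_\beta\varrho^{-\vartheta\beta}f_\beta^2 .$$

For $f=\langle\theta,\phi\rangle$ we have $f_\beta^2=y_\beta\theta_\beta^2/n$. By (C.3), $\varrho^{-\beta}=e^{sE_0}y_\beta^{-s}\le M^Cny_\beta^{-s}$. Therefore
$$\|\langle\theta,\phi\rangle\|_4^2\le M^Cn^{\vartheta-1}\sum_\beta y_\beta^{1-s\vartheta}\theta_\beta^2\le M^Cn^{\vartheta-1}\,\theta^\top(I+nT)\theta .$$
Since $\vartheta<1/2$, this proves (B3). ∎

### C.4 Proof of Theorems 1b, 1c and 2b

For $t\in\mathbb R$, define $\mathcal U_tf(z)=\mathbb E[f(\tilde z)\mid z]$. Here the pairs $(z_j,\tilde z_j)$ are independent standard Gaussian pairs with correlations $\cos(\alpha b_jt)/\cosh(b_j/2)$. Put $\mathcal K_\infty=\tau\,\mathbb E\,\mathcal U_{t_1}$, with $t_1$ distributed as in (4.1). This operator has norm $\tau$ on every $L^p$.

**Lemma C.2.** For every $f\in L^2(\gamma)$, $\mathcal Kf\to\mathcal K_\infty f$ in $L^1$.

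*Proof.* We have $\|\mathcal Kf\|_1\le\int|f|A_1\le C\|f\|_2$. So we may assume that $f$ is bounded and depends only on $z'=(z_1,\dots,z_J)$.

The kernel of $\mathcal K$ is $\mathcal A(z,\tilde z)^2/n$, where $\mathcal A=\sum_\beta F(y_\beta)e_\beta\otimes e_\beta$. Let $\mathcal A_m$ keep only the terms with $|\mathbf k|\le m$. Lemma C.1 and $F^2\le F$ give $\|\mathcal A\|_{\rm HS}^2/n\le1+o(1)$ and
$$\limsup_n\frac1n\|\mathcal A-\mathcal A_m\|_{\rm HS}^2\le1-\prod_{j\le J}(1-e^{-b_j})\sum_{|\mathbf k|\le m}e^{-\langle b,\mathbf k\rangle}.$$
The right side tends to zero as $m\to\infty$. By Cauchy–Schwarz, we may therefore replace $\mathcal A$ by $\mathcal A_m$ and let $m\to\infty$ after $n\to\infty$.

Orthogonality in $\tilde z''$ shows that $n^{-1}\int\mathcal A_m(z,\tilde z)^2f(\tilde z)\,d\gamma(\tilde z)$ equals
$$\sum_{|\mathbf k|,|\mathbf l|\le m}e_{\mathbf k}(z')e_{\mathbf l}(z')\langle e_{\mathbf k},fe_{\mathbf l}\rangle\cdot\frac1n\sum_{\beta''}F(y_{(\mathbf k,\beta'')})F(y_{(\mathbf l,\beta'')})\,e_{\beta''}(z'')^2 .$$
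The last factor is tame. By Lemma C.1, and Lemma D.2 applied along any sequence of points of $\mathcal G$, it converges uniformly on $\mathcal G$ to
$$\tau\prod_{j\le J}(1-e^{-b_j})\;e^{-\langle b,\mathbf k+\mathbf l\rangle/2}\,\mathbb E\,e^{-i\alpha t_1\langle b,\mathbf k-\mathbf l\rangle}.$$

From now on give $\varrho_j,u_j,e_{j,m}$ their limiting values. The limit kernel is $\tau\,\mathbb E\prod_{j\le J}p_j(z_j,\tilde z_j)$, where
$$p_j(z,\tilde z)=(1-\varrho_j)\Big|\sum_m\big(\sqrt{\varrho_j}\,e^{-i\alpha b_jt_1}\big)^me_{j,m}(z)e_{j,m}(\tilde z)\Big|^2 .$$
By (F3), $p_j$ is a constant times the exponential of a quadratic form. Its integral in either variable is $(1-\varrho_j)W_j(\varrho_j)=1$. So it is the density, relative to $\gamma\otimes\gamma$, of a standard Gaussian pair.

The recurrence $ze_{j,m}=\sqrt{u_j}(\sqrt{m+1}\,e_{j,m+1}+\sqrt m\,e_{j,m-1})$ shows that the correlation of this pair is
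$$2(1-\varrho_j)u_j\sqrt{\varrho_j}\cos(\alpha b_jt_1)\sum_m(m+1)\varrho_j^m=\frac{\cos(\alpha b_jt_1)}{\cosh(b_j/2)} .\qquad∎$$

By Lemma C.2, Proposition 3 applies with $y_n=(I-\mathcal K_\infty)^{-1}w_\infty$. It gives
$$v\to v_\infty:=\sum_{m\ge1}\mathcal K_\infty^mw_\infty\quad\text{in every }L^p .$$
Correlations multiply when the operators $\mathcal U_t$ are composed, and $\tau^m=(\alpha-1)\mathbb P(N=m)$. Hence, by Tonelli's theorem,
$$\int g_\infty v_\infty=(\alpha-1)\,\mathbb E\exp\sum_jc_j(z_j^2-\tilde z_j^2), \tag{C.8}$$
where, given $(R_j)_j$, the pairs $(z_j,\tilde z_j)$ are independent with correlations $R_j$. Conditionally, $z_j^2-\tilde z_j^2=(z_j-\tilde z_j)(z_j+\tilde z_j)$ is $2\sqrt{1-R_j^2}$ times a product of two independent standard Gaussians. So the $j$-th factor has conditional mean $(1-4c_j^2(1-R_j^2))^{-1/2}$, understood as $+\infty$ if the bracket is not positive.

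**The case $c_1<1/2$.** By (C.7), $g\to g_\infty$ in some $L^p$ with $p>1$. Hence $\int gv\to\int g_\infty v_\infty$. By Hölder's inequality, the partial products in (C.8) are uniformly integrable. This proves (4.2).

For the bias, Cauchy–Schwarz in $\mathcal H$ bounds the squared interpolation error at $x$ by
$$\|f_\star\|_{\mathcal H}^2\big(k(x,x)-k(x,X)K^{-1}k(X,x)\big)\le\|f_\star\|_{\mathcal H}^2\,\Lambda g(x)P^{\lambda w}(x).$$
Since $P^{\lambda w}$ is tame on (A.2) and $\int g=O(1)$, Theorem 2b follows.

**The case $c_1\ge1/2$.** The first factor in (C.8) has conditional mean at least $1/|R_1|$. By Jensen's inequality, the product of the others has conditional mean at least one. Since $\mathbb E|\cos(\alpha b_1t_1)|^{-1}=\infty$, the integral (C.8) is infinite. For every $m$,
$$\int gv\ge\int\min(g,m)\,v\to\int\min(g_\infty,m)\,v_\infty .$$
Letting $m\to\infty$ proves that $\mathcal V\to\infty$. ∎

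### C.5 Proof of Corollary 2, part 1

For (G), the eigenvalues of $T_k$ are $\lambda_0\tilde r^\beta$, where $\tilde r_j\in(0,1)$ solves $\tilde r_j=a_j(1-\tilde r_j)^2$ (Zhu et al., 1997; this is (F3) again). In particular, $\tilde r_j=a_j(1+O(1/j))$.

Repeat the choice (C.3) and the proof of Lemma C.1 with $r_j=\tilde r_j$, $\varrho_j=\tilde r_j^s$, $W_j(y)=(1-y)^{-1}$ and $z_j^2=1$. That proof uses only three properties of $W_j$: its value at $\varrho_j$, the nonnegativity of its coefficients, and (C.5). All three still hold. We obtain $n^{-1}\sum_\beta F(e^{E_0}\tilde r^\beta/t)\to t^{-1/\alpha}$ for every $t>0$.

Thus $\nu_\star\sim\lambda_0e^{-E_0}$, and Lemma D.2 gives $n^{-1}\sum_jF(\lambda_j/\nu_\star)^2\to\tau$. Hence $\mathsf V_n\to\sigma_\varepsilon^2\tau/(1-\tau)=\sigma_\varepsilon^2(\alpha-1)$. ∎

## Appendix D. Technical and auxiliary lemmas

We use the following published results.

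**(F1) Gaussian hypercontractivity** (Janson, 1997, Chapters 5 and 6). We have $\|\sum_\beta f_\beta H_\beta\|_4^2\le\sum_\beta3^{|\beta|}f_\beta^2$. If $f$ is a polynomial of degree at most $m$, then $\|f\|_p\le C_mp^{m/2}\|f\|_1$ and $\gamma(|f|>t\|f\|_1)\le C_m\exp(-c_mt^{2/m})$.

**(F2) Operator Bernstein inequality** (Minsker, 2017; Tropp, 2015, Chapter 7). Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i^2\preceq W$. For $t\ge\|W\|^{1/2}+R/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le C\,\frac{\operatorname{Tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Rt/3}\Big).$$

**(F3) Mehler's formula.** For complex $|y|<1$,
$$\sum_my^mH_m(z)H_m(z')=(1-y^2)^{-1/2}\exp\frac{2yzz'-y^2(z^2+z'^2)}{2(1-y^2)} .$$

**(F4) Independent columns** (Vershynin, 2012, Theorem 5.62). Let $A_1,\dots,A_n$ be independent isotropic vectors in $\mathbb R^N$, with $N\ge n$ and $|A_i|^2=N$. Let $G$ be their Gram matrix, and let $\mathfrak m=N^{-1}\mathbb E\max_i\sum_{j\ne i}\langle A_i,A_j\rangle^2$. Then $\mathbb E\|G/N-I\|\le C\sqrt{\mathfrak m\log n/N}$.

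**Lemma D.1.** For each kernel in Assumption 2.1, $\lambda_{\min}(K)\ge n^{1-\alpha}\ell^{-C}$ with probability tending to one.

*Proof.* Fix an integer $m>\kappa$, taking $m=D$ in case (P). Let $J=\lceil(n\ell^{m+2})^{1/m}\rceil$, so that $(m+1)J\le d$ for large $n$. For $1\le l\le m$, let $Z_l$ be the $n\times J$ matrix of whitened coordinates with indices in $(lJ,(l+1)J]$. With probability tending to one, all rows of these matrices have squared norm in $[J/2,2J]$.

For (P) and (E), the Schur product theorem gives
$$K\succeq cJ^{-\alpha m}\,(Z_1Z_1^\top)\circ\dots\circ(Z_mZ_m^\top).$$

For (G), write $K=K'\circ(D_0K''D_0)$. Here $K'$ is the Gaussian kernel matrix of the coordinates outside the blocks, and $K''$ is the exponential kernel matrix of the block coordinates. The matrix $D_0$ is diagonal with entries $\exp(-O(J^{1-\alpha}))$. Since $K'$ is positive semidefinite with unit diagonal, $\lambda_{\min}(K)\ge c\lambda_{\min}(K'')$. The displayed bound applies to $K''$.

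Rescale each row of each $Z_l$ to norm $\sqrt J$, which changes the least eigenvalue of the Hadamard product by a bounded factor. The product is then the Gram matrix of $n$ independent isotropic tensors of squared norm $N=J^m$. Their pairwise inner products have $L^p$ norm at most $(CpJ)^{m/2}$. Taking $p\asymp\ell$ gives $\mathfrak m\le Cn\ell^m$.

By (F4), the Gram matrix is at least $(N/2)I$ with probability $1-O(\ell^{-1/2})$. Hence $\lambda_{\min}(K)\ge cJ^{m(1-\alpha)}\ge n^{1-\alpha}\ell^{-C}$. ∎

**Lemma D.2.** Let $m_n$ be measures on $(0,\infty)$ such that $\int F(y/t)\,dm_n\to c_0t^{-1/\alpha}$ for every $t>0$. Then
$$m_n(t,\infty)\to c_0\frac{\sin(\pi/\alpha)}{\pi/\alpha}\,t^{-1/\alpha}.$$
Moreover, with $t_1$ distributed as in (4.1), locally uniformly in $u,u'>0$,
$$\int F(uy)F(u'y)\,dm_n\to c_0\,\tau\,(uu')^{1/(2\alpha)}\,\mathbb E(u/u')^{it_1}.$$

*Proof.* The functions $F(y/t)/F(y)=(1+y)/(t+y)$ span a dense subspace of $C[0,\infty]$, by partial fractions and the Stone–Weierstrass theorem. So $F\,dm_n$ converges weakly on $[0,\infty]$ to $F\,dm$, where $dm=c_0\pi^{-1}\sin(\pi/\alpha)\,y^{-1-1/\alpha}dy$. This gives the first limit, and reduces the second to an integral against $m$.

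For $u\ne u'$ we have $F(uy)F(u'y)=[uF(u'y)-u'F(uy)]/(u-u')$. With $x=\log(u/u')$, it follows that
$$\int F(uy)F(u'y)\,dm=c_0(uu')^{1/(2\alpha)}\frac{\sinh(\tau x/2)}{\sinh(x/2)} .$$
The case $u=u'$ follows by continuity. We conclude with the classical Fourier transform
$$\int_{\mathbb R}\frac{e^{ixt}\sin\pi\tau}{\cosh2\pi t+\cos\pi\tau}\,dt=\frac{\sinh(\tau x/2)}{\sinh(x/2)},$$
which also shows that (4.1) is a probability density. ∎
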